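\documentclass[12pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\Ic}{\mathcal I}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Xc}{\mathcal X}
\newcommand{\lv}{\boldsymbol\lambda}
\newcommand{\PoB}{\mathrm{PoB}}

\begin{document}
\title{Blind User Association and Power Control Within a Constant Factor of the Clairvoyant Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a wireless downlink loses by deciding before it sees its traffic. The traffic is arbitrary, the $m$ Access Points (APs) lie anywhere in the plane, and the benchmark is a clairvoyant controller that re-optimizes in every time slot. We prove that, for path-loss exponent $\gamma>2$, one fixed plan of sub-bands, powers and associations keeps the peak load within a constant factor of this benchmark for every traffic vector. The plan is computed from the geometry alone and requires only that all locations be covered. The constant depends only on $\gamma$ and on the peak spectral efficiency. With a constant factor more bandwidth, the plan therefore carries every feasible demand and has non-positive $\alpha$-fair regret in every slot. We also find the exact order of the worst-case loss under weaker forms of control. It is $\Theta(\log m)$ for association and power control on a single band, and $\Theta(\sqrt m)$ for association alone. Our construction draws heavy-tailed random powers from a doubling measure on the APs. Its analysis describes the capacity region of every covered deployment up to a constant factor.
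\end{abstract}

\section{Introduction}

A small-cell network must decide which AP serves which location, and at what power, before the demand of the next time slot is known. Chatzieleftheriou, Destounis, Paschos and Koutsopoulos \cite{source} studied this \emph{blind} association problem through Online Convex Optimization (OCO). Their algorithm, PerOnE, is compared with the best periodic association in hindsight.

Their work points to three further goals. The first is to compete with the \emph{dynamic} benchmark, which is optimal in each slot. PerOnE comes close to it on a real trace, but no-regret against it is impossible under arbitrary traffic. The second is a guarantee that does not deteriorate as the network grows. The third, left in \cite{source} as future work, is to control powers together with associations.

We show that the third goal is the key to the first two. We measure a blind controller by the factor of extra bandwidth that it needs to carry every demand that a clairvoyant controller can carry, and we call this factor the \emph{price of blindness}. With association alone, the price can grow as the square root of the number of APs, and learning does not reduce it. Once the spectrum is split into sub-bands with different powers, the price is bounded by a constant.

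On a hexagonal grid, classical frequency reuse already gives a constant. The difficulty lies in irregular deployments, where dense clusters sit inside sparser ones at many scales. An AP can then be useful to locations at all of these scales, and the power that it needs for distant locations drowns the cells around it.

\subsection{Contributions}
\begin{itemize}
\item We design HeaT, a traffic-independent plan whose peak load is within a constant factor of the clairvoyant optimum over sub-bands, powers and associations (Theorem~\ref{thm:main}). The constant does not depend on the number, density or positions of the APs and locations.
\item We obtain an explicit formula for the optimal peak load, and hence for the capacity region, up to a constant factor (Theorem~\ref{thm:main}).
\item We prove that HeaT, with a constant factor more bandwidth, meets the load threshold and has non-positive regret against the dynamic benchmark in every slot (Theorem~\ref{thm:regret}).
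\item We prove that the worst-case price is $\Theta(\sqrt m)$ for association alone and $\Theta(\log m)$ for association with one power vector (Theorems~\ref{thm:assoc} and~\ref{thm:single}). For $\gamma<2$ it is polynomial even with sub-bands (Proposition~\ref{prop:gamma}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:price} defines the price of blindness and relates it to online learning. Section~\ref{sec:algo} presents HeaT, and Section~\ref{sec:limits} treats the weaker forms of control. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textbf{User association.}
The $\alpha$-fair load model comes from \cite{kim}. The scheme of \cite{robust} protects an association against errors in a traffic forecast, and \cite{vaze} gives competitive ratios for assigning users as they arrive. In \cite{zhuang1,zhuang2} the spectrum is divided among reuse patterns according to known traffic. Our clairvoyant benchmark can use all such patterns, with arbitrary powers. The guarantees of \cite{source} build on OCO \cite{zinkevich} and concern static and periodic benchmarks with fixed powers.

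\textbf{Oblivious routing.}
The price of blindness is the wireless counterpart of the competitive ratio of oblivious routing, which is logarithmic in undirected graphs \cite{racke}. Association behaves like routing in a directed graph. There, the ratio for $k$ commodities is $O(\sqrt k)$ \cite{alnajjar}, and this is tight \cite{azar}. In our setting $k$ is the number of locations. If rates are arbitrary, the example of \cite{azar}, with a location for each pair of APs, forces ratio $\Omega(m)$. Theorem~\ref{thm:assoc} shows that path loss lowers this to $\Theta(\sqrt m)$ for any number of locations.

\textbf{Static planning and power control.}
Fixed frequency assignment is constant-competitive on hexagonal conflict graphs \cite{janssen}. With physical interference, \cite{feng} guarantees link rates when active APs keep a minimum distance. For arbitrary point sets, \cite{halldorsson} schedules a minimum spanning tree in $O(\log^*\Delta)$ slots, where $\Delta$ is the ratio of the largest to the smallest distance, and shows that this is tight for that tree. Random powers are studied for Poisson networks in \cite{haenggi}. To our knowledge, no earlier work bounds the gap between traffic-independent and clairvoyant operation by a constant for arbitrary deployments.

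\textbf{Borrowed tools.}
We use the doubling measures of Vol'berg and Konyagin \cite{vk,ls}. Our logarithmic lower bound combines nested demands, as in online load balancing \cite{anr}, with the square-root powers of \cite{fanghanel}.

\section{System model and problem formulation}\label{sec:model}

\textbf{Model components.}
The APs form a set $\Jc$ of $m\ge2$ distinct points in the plane. The locations form a finite family $\Ic$ of points outside $\Jc$, with repetitions allowed. We write $d$ for Euclidean distance and
\[
\Dc(a,r)=\{k\in\Jc: d(a,k)\le r\}.
\]
For each location $i$ we fix a nearest AP $a_i$ and put $\delta_i=d(i,a_i)$. A traffic vector is any $\lv=(\lambda_i)_{i\in\Ic}\ge0$. For a vector $v$ and an index set $E$, we write $v(E)$ for the sum of the entries in $E$.

\textbf{Rates.}
The channel gain is $G_{ji}=d(i,j)^{-\gamma}$, with $\gamma>2$ except in Proposition~\ref{prop:gamma}. Powers and noise are spectral densities. The noise is $N_0>0$, and a power vector $P$ satisfies $0\le P_j\le\bar P_j$. The \emph{share} of AP $j$ at location $i$ is
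\[
s_{ji}(P)=\frac{P_jG_{ji}}{N_0+\sum_{k}P_kG_{ki}}.
\]
Interference is treated as noise. The rate per unit bandwidth is the Shannon rate, limited by a peak spectral efficiency $H\ge1$:
\[
C_{ji}(P)=\min\Big\{H,\ \log_2\Big(1+\frac{P_jG_{ji}}{N_0+\sum_{k\ne j}P_kG_{ki}}\Big)\Big\}.
\]
Any $H\ge\log_2(1+\mathrm{SNR}_{\max})$ gives the uncapped rates used in \cite{source}. The logarithm equals $-\log_2(1-s_{ji})$. This is at least $s_{ji}$, and it is at most $2s_{ji}$ when $s_{ji}\le1/2$. Hence
\begin{equation}\label{eq:share}
s_{ji}(P)\le C_{ji}(P)\le 2H\,s_{ji}(P).
\end{equation}

\textbf{Coverage.}
We assume that the smallest power limit suffices to reach each location from its nearest AP at the noise level:
\begin{equation}\label{eq:cover}
\big(\min_j\bar P_j\big)\,\delta_i^{-\gamma}\ge N_0\qquad\text{for all } i\in\Ic.
\end{equation}
This is our only condition on the deployment.

\textbf{Plans and AP load.}
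A \emph{plan} $\Xc$ divides the spectrum into finitely many sub-bands $b$ of widths $\beta_b>0$, with $\sum_b\beta_b=1$. It chooses a power vector $P^b$ for each of them. It also chooses the fraction $\pi_{jbi}\ge0$ of the traffic of $i$ that AP $j$ sends in sub-band $b$. These fractions satisfy $\sum_{j,b}\pi_{jbi}=1$, and silent APs carry no traffic. The loads and the \emph{peak load} are
\[
\rho_{jb}=\sum_{i}\frac{\lambda_i\,\pi_{jbi}}{\beta_b\,C_{ji}(P^b)},
\qquad
\rho(\Xc,\lv)=\max_{j,b}\rho_{jb},
\]
where $0/0=0$. The plan is \emph{feasible} for $\lv$ if its peak load is at most a threshold $\rho_0\in(0,1)$. Sub-bands may equally be read as shares of time, so plans include all time-sharing between power vectors. Running a plan with \emph{bandwidth factor} $c$ divides all its loads by $c$.

\textbf{Cost function.}
For $\alpha\ge0$, the $\alpha$-fair cost of a feasible plan is
\[
\phi_\alpha=\sum_{j,b}\beta_b\int_0^{\rho_{jb}}(1-u)^{-\alpha}\,du.
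\]
On a single band this is the cost of \cite{kim,source}, up to an additive constant.

\textbf{Three levels of control.}
Class $\mathsf A$ contains the single-band plans with a prescribed power vector, so that only the association is chosen, as in \cite{source}. Class $\mathsf P$ contains all single-band plans, and class $\mathsf S$ contains all plans. We omit the index $b$ when there is one band.

\begin{problem}[Optimal plan for known demand]
Given a class $\mathsf C$ and a traffic vector $\lv$, find
$\rho^*_{\mathsf C}(\lv)=\inf_{\Xc\in\mathsf C}\rho(\Xc,\lv)$.
\end{problem}

The \emph{capacity region} of the network is $\{\lv:\rho^*_{\mathsf S}(\lv)\le1\}$.

\section{The dynamic benchmark and the price of blindness}\label{sec:price}

In each slot $t=1,\dots,T$, an online algorithm chooses a plan and then observes $\lv(t)$. The dynamic benchmark sees $\lv(t)$ first. It is the case $K=T$ of the periodic benchmark with $K$ time zones in \cite{source}.

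\begin{problem}[Blind plan for unknown demand]
Given a class $\mathsf C$, find the price of blindness
\[
\PoB_{\mathsf C}=\inf_{\Xc\in\mathsf C}\ \sup_{\lv\ne0}\ \frac{\rho(\Xc,\lv)}{\rho^*_{\mathsf C}(\lv)}.
\]
\end{problem}

Although it is defined through fixed plans, this quantity also limits learning.

\begin{proposition}\label{prop:learn}
Let a deterministic online algorithm use plans in $\mathsf C$ with bandwidth factor $c<\PoB_{\mathsf C}$. There is a traffic sequence on which it is infeasible in every slot, although each slot has a feasible plan in $\mathsf C$ without extra bandwidth. If $\mathsf C=\mathsf A$ and each location is replaced by $T$ copies, the sequence can be chosen so that one static association is feasible in all slots.
\end{proposition}

\begin{IEEEproof}
The plan $\Xc$ of slot $t$ is determined by the past. Choose $\lv(t)$ with $\rho(\Xc,\lv(t))>c\,\rho^*_{\mathsf C}(\lv(t))$, scaled so that
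\[
\rho^*_{\mathsf C}(\lv(t))<\rho_0<\rho(\Xc,\lv(t))/c.
\]
For the last claim, apply this in slot $t$ to the $t$-th copies only. The feasible associations of different slots then involve disjoint locations, so they combine into one.
\end{IEEEproof}

The same proof applies to randomized algorithms if the adversary sees the chosen plan. The copying argument also shows that two of the goals of \cite{source} coincide. To compete with the static association uniformly in $|\Ic|$, one must compete with the dynamic one.

\textbf{Remark 1.}
In particular, the size-independent regret bound $L\sqrt{2KT}$ in \cite[Theorem~1]{source}, where $L$ bounds the gradients, cannot hold as stated. In the model of that paper, take two APs with unit rates, one private location each, and $T$ shared locations. Let $\rho_0=0.9$ and $\alpha>0$. In slot $t$, put traffic $0.4$ on the $t$-th shared location, and $0.4$ on the private location of an AP that is assigned at least half of it. The algorithm has total load $0.8$, with at least $0.6$ on one AP. A static association has loads $(0.4,0.4)$ in every slot. The gradients are bounded and the regret is linear in $T$. The strong convexity modulus in \cite[Lemma~1]{source} should be $1/|\Ic|$ instead of $|\Ic|$. No-regret on a fixed network is not affected.

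\section{A Blind Plan with a Constant Ratio}\label{sec:algo}

For the constructions in this section we choose the units of power and length so that $\min_j\bar P_j=N_0=1$. Condition \eqref{eq:cover} then says that $\delta_i\le1$.

\subsection{Weights and layers}

\textbf{Weights.}
The number of APs in a disk can jump by an arbitrary factor when its radius doubles. We first weight the APs so as to remove such jumps. Appendix~\ref{app:weights} derives the following from \cite{vk}.

\begin{lemma}\label{lem:weights}
There is an absolute constant $A\ge1$ such that every $\Jc$ has weights $w_j>0$ satisfying, for all $a\in\Jc$, $0<r\le1$ and $t\ge1$,
\begin{gather}
w(\Dc(a,tr))\le A\,t^2\,w(\Dc(a,r)),\label{eq:doubling}\\
r^2/A\le w(\Dc(a,r))\le1.\label{eq:size}
\end{gather}
\end{lemma}

The \emph{neighbourhood} of location $i$ and its \emph{mass} are
\[
\Nc^i=\Dc(a_i,\delta_i),\qquad M_i=w(\Nc^i).
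\]
Every $j\in\Nc^i$ satisfies $d(i,j)\le2\delta_i$. Our plan serves $i$ only from $\Nc^i$, whereas the benchmark may use any AP.

\textbf{Layers.}
For an AP $j$ and a level $x>0$, define the \emph{layer}
\[
\Lc(j,x)=\{i\in\Ic:\ j\in\Nc^i,\ x/2\le M_i<x\}.
\]
Let $\Lambda(\lv)=\max_{j,x}\lv(\Lc(j,x))$ be the largest traffic in a layer. No choice of powers delivers more than a constant total rate to one layer, as we prove in Appendix~\ref{app:layer}.

\begin{lemma}\label{lem:layer}
Let $\Gamma=18^\gamma(2+1536A^2)$. Every layer $\Lc$ and every power vector $P$ satisfy
$\sum_{k}\max_{i\in\Lc}s_{ki}(P)\le\Gamma$.
Consequently, $\Lambda(\lv)\le2H\Gamma\,\rho^*_{\mathsf S}(\lv)$ for all $\lv$.
\end{lemma}

\subsection{HeaT: a plan with heavy-tailed powers}

By Lemma~\ref{lem:layer}, it suffices to find a plan with two properties. In each sub-band, an AP should be responsible for only one layer. Each location should receive a constant rate in a constant fraction of the sub-bands. Put
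\[
\kappa=\sqrt{\gamma/2},\qquad
\varepsilon=\frac{(1-1/\kappa)^2}{8\cdot4^\kappa A},\qquad
\theta=\frac1{2+2^\gamma A^\kappa}.
\]

In Algorithm~\ref{algo:heat}, each AP draws a random level in each sub-band. The level selects the layer that the AP serves, and the AP transmits at the level raised to the power $\kappa$. Since $\kappa>1$, the powers are heavy-tailed enough for one nearby AP to dominate the others, however many there are. Since $\kappa<\gamma/2$, path loss still suppresses distant APs. Such a $\kappa$ exists exactly when $\gamma>2$.

\begin{algorithm}[t]
\caption{Heavy-Tailed plan (HeaT)}\label{algo:heat}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE Positions of the APs and locations, number of sub-bands $B$.
\ENSURE One plan $\Xc^\circ$, used in every time slot.
\STATE Compute the weights of Lemma~\ref{lem:weights}, and set $\beta_b=1/B$.
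\FOR{each AP $j$ and sub-band $b$, independently}
\STATE Draw $U$ uniformly from $(0,1)$.
\STATE Set the level $X_j^b=\varepsilon w_j/U$ and the power $P_j^b=\min\{1,X_j^b\}^\kappa$.
\ENDFOR
\FOR{each location $i$}
\STATE Say that $(j,b)$ \emph{captures} $i$ if $i\in\Lc(j,X_j^b)$ and $P_j^bG_{ji}>\sum_{k\ne j}P_k^bG_{ki}$.
\STATE Split the traffic of $i$ equally among the pairs that capture it.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Appendix~\ref{app:capture} proves that every location is captured often.

\begin{lemma}\label{lem:capture}
If $(j,b)$ captures $i$, then $s_{ji}(P^b)\ge\theta$. If $0<\eta<1$ and $B\ge(32/\varepsilon)\ln(m^2/\eta)$, then with probability at least $1-\eta$ every location is captured in at least $\varepsilon B/8$ sub-bands.
\end{lemma}

The event in Lemma~\ref{lem:capture} does not involve the traffic. It can be checked offline, and the draw repeated if it fails. From now on, $\Xc^\circ$ denotes a plan for which it holds. It needs only $O(\log m)$ sub-bands, whose total width is one.

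\begin{theorem}[Constant price of blindness]\label{thm:main}
For every deployment satisfying \eqref{eq:cover} and every traffic vector $\lv$,
\[
\frac{\Lambda(\lv)}{2H\Gamma}\ \le\ \rho^*_{\mathsf S}(\lv)\ \le\ \rho(\Xc^\circ,\lv)\ \le\ \frac{8\,\Lambda(\lv)}{\varepsilon\theta}.
\]
In particular, $\PoB_{\mathsf S}\le c_\gamma H$, where $c_\gamma=16\Gamma/(\varepsilon\theta)$ depends only on $\gamma$.
\end{theorem}

\begin{theorem}[Non-positive dynamic regret]\label{thm:regret}
Run $\Xc^\circ$ with bandwidth factor $2(1+\alpha)c_\gamma H$. Let $\lv$ be any traffic vector, and let $\Xc$ be any plan that is feasible for $\lv$ without extra bandwidth. Then $\Xc^\circ$ is feasible for $\lv$, and its cost $\phi_\alpha$ is at most that of $\Xc$. Hence its regret against every feasible static, periodic or dynamic benchmark is non-positive in every slot.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

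\textbf{Remark 2.}
By Theorem~\ref{thm:main}, the capacity region agrees, up to constant factors, with the polytope of traffic vectors that put at most one unit in each layer.

\textbf{Remark 3.}
The bound tolerates bounded shadowing and weaker coverage. Suppose that the true gains are within a factor $\xi\ge1$ of $G_{ji}$, and that the true noise is at most $\xi N_0$. Compute $\Xc^\circ$ from the nominal values. Its shares fall by at most a factor $\xi^2$. The proof of Lemma~\ref{lem:layer} ignores noise, so $\Gamma$ grows by at most a factor $\xi^2$. The ratio is therefore at most $\xi^4c_\gamma H$.

\section{The Price under Weaker Control}\label{sec:limits}

We now show that the constant ratio needs both power control and sub-bands. In this section, implied constants depend only on $\gamma$ and $H$. Each supremum ranges over all networks with $m$ APs that satisfy \eqref{eq:cover}, and for class $\mathsf A$ also over the prescribed powers.

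\begin{theorem}[Association alone]\label{thm:assoc}
$\sup\PoB_{\mathsf A}=\Theta(\sqrt m)$. The lower bound holds with one macro AP and $m-1$ identical micro APs. The upper bound holds in every metric space.
\end{theorem}

\begin{theorem}[Association and one power vector]\label{thm:single}
$\sup\PoB_{\mathsf P}=\Theta(\log m)$. The lower bound holds with equally spaced APs on a line. The upper bound holds even against the stronger benchmark $\rho^*_{\mathsf S}$.
\end{theorem}

Finally, the threshold $2$ on the path-loss exponent cannot be lowered.

\begin{proposition}\label{prop:gamma}
For $0<\gamma<2$, there are square-grid networks with $\PoB_{\mathsf S}=\Omega(m^{\gamma(2-\gamma)/4})$.
\end{proposition}

The proofs are in Appendices~\ref{app:assoc}--\ref{app:gamma}. By Proposition~\ref{prop:learn}, all three lower bounds also apply to online algorithms.

\section{Conclusions}

Under arbitrary traffic, the value of knowing the demand depends on what the network controls. In the worst case it is a factor $\Theta(\sqrt m)$ with association alone, $\Theta(\log m)$ with one power vector, and a constant when powers vary across sub-bands. In the last case, a plan computed once from the geometry matches the clairvoyant optimum in every slot, up to that constant.

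These are scaling results. The constant $c_\gamma$ given by our proof is very large, and we do not claim that HeaT outperforms learning on real traces. The best constant, the case $\gamma=2$, and benchmarks that use coherent joint transmission or interference cancellation remain open.

\appendices

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

We use the following theorem of Vol'berg and Konyagin \cite{vk}; see also \cite{ls}. Every non-empty compact set $E\subset\mathbb R^2$ carries a probability measure $\mu$ for which there is a constant $D\ge1$ with
\begin{equation}\label{eq:vk}
\mu\{y:d(a,y)\le tr\}\le D\,t^2\,\mu\{y:d(a,y)\le r\}
\end{equation}
for all $a\in E$, $r>0$ and $t\ge1$. One constant $D$ serves all finite sets. Otherwise, take finite sets that need larger and larger constants. Place scaled copies of them so that they converge to a point, each farther from the rest than its own diameter. A measure satisfying \eqref{eq:vk} on the resulting compact set would restrict to each copy with the same constant, a contradiction.

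Take such a $\mu$ for $E=\Jc$. Every AP has positive mass, by \eqref{eq:vk}. A disk changes only when its radius passes a distance between APs, so \eqref{eq:vk} amounts to $O(m^3)$ linear inequalities, and $\mu$ can be found by linear programming. Define
\[
w_j=\frac{\mu_j}{4D\,\mu(\Dc(j,1))}.
\]
If $d(a,k)\le1$, then $\mu(\Dc(a,1))$ and $\mu(\Dc(k,1))$ are within a factor $4D$ of each other. For $r\le1$, let $F(r)=\mu(\Dc(a,r))/\mu(\Dc(a,1))$, which lies in $[r^2/D,1]$. Then
\[
\frac{F(r)}{16D^2}\le w(\Dc(a,r))\le F(r).
\]
This gives \eqref{eq:size}, and also \eqref{eq:doubling} for $tr\le1$, with constant $16D^3$.

If $tr>1$, cover the disk of radius $tr$ by at most $25t^2r^2$ squares of side $1/2$. Each square has weight at most one, since it lies within distance one of any AP in it. Hence
\[
w(\Dc(a,tr))\le25t^2r^2\le400D^3t^2\,w(\Dc(a,r)).
\]
The lemma follows with $A=400D^3$.

\section{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

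Let $\Lc=\Lc(j,x)$ be non-empty, and let $r$ and $R\le1$ be the smallest and largest $\delta_i$ in it. Each $i\in\Lc$ has $d(j,a_i)\le\delta_i$. A location attaining $r$ has $\Nc^i\subseteq\Dc(j,2r)$. A location attaining $R$ has $\Dc(j,3R)\subseteq\Dc(a_i,4R)$. With \eqref{eq:doubling}, these inclusions give
\begin{equation}\label{eq:two}
w(\Dc(j,2r))\ge x/2,\qquad w(\Dc(j,3R))\le16Ax.
\end{equation}
Partition the APs into groups by their distance from $j$. The inner group has $d(j,k)\le2r$, and the outer group has $d(j,k)>2R$. For $n\ge1$, ring $n$ has $2^nr<d(j,k)\le\min\{2^{n+1}r,2R\}$.

\textbf{Few rings are occupied.}
Choose an AP $k$ in each non-empty ring $n$, and put $t=d(j,k)$. Then $\Dc(j,2r)\subseteq\Dc(k,2t)$ and $t/2\le1$. By \eqref{eq:doubling} and \eqref{eq:two},
\[
w(\Dc(k,t/2))\ge\frac{x}{32A}.
\]
The disk $\Dc(k,t/2)$ lies in $\Dc(j,3R)$, and its points have distance from $j$ in $(2^{n-1}r,\,3\cdot2^nr]$. An AP therefore belongs to at most three of the chosen disks. By \eqref{eq:two}, there are at most $3\cdot16\cdot32A^2=1536A^2$ non-empty rings.

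\textbf{Each group contributes a constant.}
For $i\in\Lc$ and any AP $k$, let $\ell_{ik}=\max\{\delta_i,d(j,k)\}$. Since $d(i,j)\le2\delta_i$ and $\delta_i\le d(i,k)$, the triangle inequality gives
\[
\ell_{ik}/3\le d(i,k)\le3\ell_{ik}.
\]
Within each group there are positive numbers $u_i,v_k$ with $u_iv_k\le\ell_{ik}\le2u_iv_k$. For the inner group take $u_i=\delta_i$ and $v_k=1$. For ring $n$ take $u_i=\max\{\delta_i,2^nr\}$ and $v_k=1$. For the outer group take $u_i=1$ and $v_k=d(j,k)$.

A silent group contributes nothing. For $k$ in any other group $E$, drop the noise and the APs outside $E$ from the denominator of $s_{ki}$. The factor $u_i$ cancels, and
\[
s_{ki}(P)\le18^\gamma\frac{P_kv_k^{-\gamma}}{\sum_{l\in E}P_lv_l^{-\gamma}}.
\]
The right side does not depend on $i$, and it sums to $18^\gamma$ over $k\in E$. Summing over the groups proves the first claim.

For any plan $\Xc$, it follows from \eqref{eq:share} that
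\[
\lv(\Lc)=\sum_{k,b}\sum_{i\in\Lc}\lambda_i\pi_{kbi}
\le\sum_b\beta_b\sum_k\rho_{kb}\max_{i\in\Lc}C_{ki}(P^b)
\le2H\Gamma\,\rho(\Xc,\lv).
\]
This proves the second claim.

\section{Proof of Lemma~\ref{lem:capture}}\label{app:capture}

\textbf{Share of a capturing AP.}
We omit the index $b$. If $i\in\Lc(j,X_j)$, then $X_j>M_i$. Also $M_i\le1$, so $P_j\ge M_i^\kappa$. Using \eqref{eq:size}, $\delta_i\le1$ and $2\kappa<\gamma$, we get
\begin{equation}\label{eq:signal}
P_jG_{ji}\ge M_i^\kappa(2\delta_i)^{-\gamma}\ge2^{-\gamma}A^{-\kappa}.
\end{equation}
When $j$ captures $i$, the interference is smaller than this signal, and the noise equals one. Hence $s_{ji}\ge\theta$.

\textbf{Types of locations.}
Call $(a_i,\Nc^i)$ the \emph{type} of $i$. There are at most $m^2$ types. Fix a type $(a,\Nc)$, and let $\delta$ be the largest $\delta_i$ among its locations. Then $\Nc=\Dc(a,\delta)$. Put $M=w(\Nc)$ and
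\[
g_k=\min\{1,\,2\delta/d(a,k)\},\qquad g_a=1.
\]
A location $i$ of this type has $d(i,k)\ge\delta_i$ and $d(a,k)\le2d(i,k)$. Thus
\begin{equation}\label{eq:gain}
G_{ki}\le g_k^\gamma\,\delta_i^{-\gamma}\qquad\text{for all }k\in\Jc.
\end{equation}
For every $\sigma>2$, inequality \eqref{eq:doubling} gives
\begin{equation}\label{eq:tail}
\sum_kw_kg_k^\sigma=\int_0^1w\big(\Dc(a,2u^{-1/\sigma}\delta)\big)\,du
\le4AM\,\frac{\sigma}{\sigma-2}.
\end{equation}

\textbf{One sub-band.}
Let $Y_k=(2g_k)^{2\kappa}X_k/M$. For $j\in\Nc$, define the event
\[
E_j=\Big\{M<X_j\le2M,\quad \sum_{k\ne j}Y_k^\kappa<1\Big\}.
\]
Since $2\kappa^2=\gamma$, inequality \eqref{eq:gain} gives $P_kG_{ki}\le Y_k^\kappa M^\kappa(2\delta_i)^{-\gamma}$. Comparing with \eqref{eq:signal}, we see that on $E_j$ the AP $j$ captures every location of the type.

We have $\Pr[X_k>u]=\min\{1,\varepsilon w_k/u\}$. So $\Pr[Y_k>u]\le y_k/u$, where $y_k=\varepsilon w_k(2g_k)^{2\kappa}/M$. Therefore
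\[
\mathbb E\min\{1,Y_k^\kappa\}\le\int_0^1y_k\,u^{-1/\kappa}\,du=\frac{\kappa}{\kappa-1}\,y_k.
\]
If $\sum_{k\ne j}Y_k^\kappa\ge1$, then also $\sum_{k\ne j}\min\{1,Y_k^\kappa\}\ge1$. Markov's inequality and \eqref{eq:tail} with $\sigma=2\kappa$ now give
\[
\Pr\Big[\sum_{k\ne j}Y_k^\kappa\ge1\Big]\le\varepsilon\,4^{\kappa+1}A\Big(\frac{\kappa}{\kappa-1}\Big)^2=\frac12.
\]
This event is independent of $X_j$. Since $\varepsilon w_j\le M$, we have $\Pr[M<X_j\le2M]=\varepsilon w_j/(2M)$. Hence $\Pr[E_j]\ge\varepsilon w_j/(4M)$.

On $E_j$, every other $k\in\Nc$ has $g_k=1$ and $Y_k<1$, and so $X_k<M$. The events $E_j$ are thus disjoint, and their union has probability at least $\varepsilon/4$.

\textbf{All sub-bands.}
The sub-bands are independent. By the Chernoff bound, the union occurs in fewer than $\varepsilon B/8$ of them with probability at most $e^{-\varepsilon B/32}\le\eta/m^2$. A union bound over the types completes the proof.

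\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:regret}}\label{app:main}

\textbf{Theorem~\ref{thm:main}.}
The first inequality is Lemma~\ref{lem:layer}, and the second holds by definition. The pair $(j,b)$ serves only locations in $\Lc(j,X_j^b)$. For each location that it serves, Lemma~\ref{lem:capture} and \eqref{eq:share} give $\pi_{jbi}\le8/(\varepsilon B)$ and $C_{ji}(P^b)\ge\theta$. Since $\beta_b=1/B$,
\[
\rho_{jb}\le\frac{8}{\varepsilon\theta}\,\lv\big(\Lc(j,X_j^b)\big)\le\frac{8\,\Lambda(\lv)}{\varepsilon\theta}.
\]

\textbf{Theorem~\ref{thm:regret}.}
Let $c=2(1+\alpha)c_\gamma H$. Since $\rho^*_{\mathsf S}(\lv)\le\rho_0$, Theorem~\ref{thm:main} bounds all loads of $\Xc^\circ$ at bandwidth factor $c$ by $\rho_0/(2+2\alpha)$. This proves feasibility. For $u$ up to this bound, Bernoulli's inequality gives
\[
(1-u)^\alpha\ge(1-u)^{1+\alpha}\ge1-(1+\alpha)u\ge1/2.
\]
The cost of $\Xc^\circ$ is therefore at most twice its total load $\sum_{j,b}\beta_b\rho_{jb}$. All its links have $C_{ji}\ge\theta$, and $c_\gamma\theta\ge1$, so this cost is at most
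\[
\frac{2\,\lv(\Ic)}{c\,\theta}\le\frac{\lv(\Ic)}{H}.
\]
The cost of $\Xc$ is at least its own total load. That load is at least $\lv(\Ic)/H$, because no rate exceeds $H$.

\section{Proof of Theorem~\ref{thm:assoc}}\label{app:assoc}

\textbf{Lower bound.}
Put a macro AP of power one at the origin, and $n=m-1$ micro APs of power $\zeta^\gamma/\sqrt n$ on the unit circle. For each micro AP, put a location on the circle at distance $\zeta$ from it. Let all power limits be one. For small enough $\zeta$ and $N_0$, condition \eqref{eq:cover} holds and the shares at each location are as follows. The macro AP has at least $1/3$, the location's own micro AP has at least $1/(3\sqrt n)$, and all micro APs together have at most $1/\sqrt n$.

Traffic $1/\sqrt n$ at every location has $\rho^*_{\mathsf A}\le3$, by using the micro APs. Unit traffic at a single location also has $\rho^*_{\mathsf A}\le3$, by using the macro AP.

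Fix an association. If every location assigns at least half of its traffic to the macro AP, the first demand gives that AP a load of at least $\sqrt n/(2H)$. Otherwise, some location assigns more than half to the micro APs, whose rates there sum to at most $2H/\sqrt n$. Unit traffic at that location gives one of them a load of at least $\sqrt n/(4H)$. Hence $\PoB_{\mathsf A}\ge\sqrt{m-1}/(12H)$.

\textbf{Upper bound: duality.}
Discard the silent APs. By \eqref{eq:share}, replacing rates by shares changes the price by a factor of at most $2H$. Multiplying all rates of one location by a constant does not change it, since the traffic there can be rescaled. We may thus assume that $C_{ki}$ is proportional to $P_kG_{ki}$ for each $i$. We show that the price $r$ for these rates is at most $2\cdot192^\gamma\sqrt m$.

The traffic vectors of optimal peak load at most one form the polytope
\[
\mathcal F=\Big\{\lv:\ \lambda_i=\sum_kC_{ki}y_{ki},\ \ y\ge0,\ \ \sum_iy_{ki}\le1\text{ for all }k\Big\}.
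\]
Hence $r=\min_\pi\max_{j,\,\lv\in\mathcal F}\sum_i\lambda_i\pi_{ji}/C_{ji}$. The minimax theorem provides an optimal distribution on the pairs $(j,\lv)$. Let $z_j$ be the probability of $j$, and let $\lv^j\in\mathcal F$ be the conditional mean of $\lv$. Then
\[
r=\sum_i\min_j\frac{z_j\lambda_i^j}{C_{ji}}.
\]
As $r\ge1$, all $z_j$ are positive. Rescale the rates and traffic of each location so that the numbers $f_{ki}=C_{ki}/z_k$ satisfy $\max_kf_{ki}=1$. Put
\[
v_i=\min_j\frac{\lambda_i^j}{f_{ji}},\qquad \bar f_i=\sum_kz_kf_{ki}.
\]
Then $r=\sum_iv_i$. For every AP $j$ and every set $E$ of locations, $\lv^j\in\mathcal F$ implies
\begin{equation}\label{eq:dual}
\sum_{i\in E}v_if_{ji}\le\lv^j(E)\le\sum_kz_k\max_{i\in E}f_{ki}.
\end{equation}
Taking $E=\Ic$ and averaging over $j$ with weights $z_j$ gives
\begin{equation}\label{eq:energy}
\sum_iv_i\bar f_i\le1.
\end{equation}

\textbf{Upper bound: a partition into $2m$ chains.}
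Let $q_k=(P_k/z_k)^{1/\gamma}$, so that
\[
f_{ki}^{1/\gamma}=\frac{q_k/d(i,k)}{\max_l q_l/d(i,l)}.
\]
Define the \emph{parent} $p(k)$ of AP $k$ as a maximizer of $q_l/d(k,l)$ among the APs with $q_l\ge3q_k$, if there are any. Suppose that $k'=p(k)$ and $k''=p(k')$. Then $k''$ is a candidate for $p(k)$ and $q_{k''}\ge3q_{k'}$, so $d(k,k'')\ge3d(k,k')$. Hence $d(k',k'')\ge2d(k,k')$. The steps along a sequence of parents thus at least double in length.

For a location $i$, start at $a_i$ and move to the parent as long as it exists and the step has length at most $\delta_i$. The total length is at most $2\delta_i$, so the final AP $k$ has $d(i,k)\le3\delta_i$. Since $d(i,l)\ge\delta_i$ for every AP $l$, the distance $d(i,l)$ is within a factor $4$ of $\max\{\delta_i,d(k,l)\}$. Put
\[
u_{li}=\frac{q_l}{\max\{\delta_i,d(k,l)\}}.
\]
If $q_l<3q_k$, then $u_{li}\le3u_{ki}$. Otherwise $p(k)$ exists and $d(k,p(k))>\delta_i$, so
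\[
u_{li}\le\frac{q_l}{d(k,l)}\le\frac{q_{p(k)}}{d(k,p(k))}=u_{p(k)i}.
\]
Let $e$ be whichever of $k$ and $p(k)$ has the larger value of $u$, with $e=k$ if there is no parent. Then $\max_lu_{li}\le3u_{ei}$, and therefore
\begin{equation}\label{eq:approx}
\frac1{48}\,\frac{u_{li}}{u_{ei}}\le f_{li}^{1/\gamma}\le16\,\frac{u_{li}}{u_{ei}}\qquad\text{for all }l\in\Jc.
\end{equation}

Group the locations by the pair $(k,e)$. There are at most $2m$ groups. If $e=k$, every ratio $u_{li}/u_{ei}$ is non-decreasing in $\delta_i$. If $e=p(k)$, then $u_{ei}$ is constant on the group, and every ratio is non-increasing in $\delta_i$. Each group thus has a total order $\preceq$ along which all these ratios are non-decreasing. By \eqref{eq:approx},
\[
f_{ei}\ge48^{-\gamma},\qquad f_{li}\le768^\gamma f_{li'}\quad\text{for all $l$ and all } i\preceq i'.
\]
Apply \eqref{eq:dual} with $j=e$ and $E=\{i:i\preceq i'\}$. Since $48\cdot768=192^2$, this gives $\sum_{i\preceq i'}v_i\le192^{2\gamma}\bar f_{i'}$. The sum $V$ of the $v_i$ over the group therefore satisfies
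\[
V^2\le2\sum_{i'}v_{i'}\sum_{i\preceq i'}v_i\le2\cdot192^{2\gamma}\sum_{i'}v_{i'}\bar f_{i'},
\]
where $i'$ ranges over the group. Sum over the groups and use \eqref{eq:energy}. The Cauchy--Schwarz inequality gives $r^2\le2m\cdot2\cdot192^{2\gamma}$, as required. We used only the metric axioms for $d$.

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

\textbf{Upper bound.}
Use the units of Section~\ref{sec:algo} and the powers $P_j=w_j\le1$. For a location $i$, inequalities \eqref{eq:gain} and \eqref{eq:tail} with $\sigma=\gamma$ bound the total received power by $4AM_i\delta_i^{-\gamma}\gamma/(\gamma-2)$. By \eqref{eq:size}, the noise is at most $AM_i\delta_i^{-\gamma}$. Thus, for $j\in\Nc^i$,
\[
C_{ji}\ge\theta'\,\frac{w_j}{M_i},\qquad\text{where }\theta'=\frac{\gamma-2}{5\cdot2^\gamma A\gamma}.
\]
The APs $j\in\Nc^i$ with $w_j\ge M_i/(2m)$ have total weight at least $M_i/2$. Split the traffic of $i$ among them in proportion to their weights. Then $\pi_{ji}/C_{ji}\le2/\theta'$.

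A location served by $j$ has $w_j\le M_i\le2mw_j$. It therefore lies in a layer $\Lc(j,2^nw_j)$ with $1\le n\le\log_2m+2$. By Lemma~\ref{lem:layer},
\[
\rho_j\le\frac{2}{\theta'}(\log_2m+2)\,\Lambda(\lv)
\le\frac{4H\Gamma}{\theta'}(\log_2m+2)\,\rho^*_{\mathsf S}(\lv).
\]
This proves the upper bound, since $\rho^*_{\mathsf S}\le\rho^*_{\mathsf P}$.

\textbf{Lower bound: the network.}
Let $h=\lfloor\log_2m\rfloor$, and place the APs at $(k,0)$ for $k=0,\dots,m-1$. For $0\le l\le h$ and each multiple $k$ of $2^l$ in $\{0,\dots,m-1\}$, put a location $i$ at $(k,2^l)$. It has $\delta_i=2^l$. Its \emph{block} $Q_i$ consists of the APs with abscissa in $[k,k+2^l)$, all of which are within distance $2\delta_i$ of $i$. Every AP lies in exactly $h+1$ blocks.

Set $\bar P_j=2^{h\gamma/2}$ and $N_0=12^{-\gamma}2^{-(h+1)\gamma/2}$, so that \eqref{eq:cover} holds. For each AP $j$, define the traffic vector $\lv^j$ by
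\[
\lambda_i^j=\big(\delta_i/d(i,j)\big)^\gamma.
\]

\textbf{Every single-band plan has a large load on some $\lv^j$.}
Fix powers $P$ and an association $\pi$. Location $i$ receives total power at least $P(Q_i)(2\delta_i)^{-\gamma}$. By \eqref{eq:share},
\[
C_{ji}\,P(Q_i)\le2^{\gamma+1}H\,P_j\lambda_i^j.
\]
Let $\rho_j(\lv^j)$ be the load of AP $j$ under $\lv^j$. Summing over the APs that are not silent gives
\[
\sum_jP_j\,\rho_j(\lv^j)\ge\frac{\sum_iP(Q_i)\sum_j\pi_{ji}}{2^{\gamma+1}H}
=\frac{h+1}{2^{\gamma+1}H}\sum_jP_j.
\]
So some $j$ has $\rho_j(\lv^j)\ge(h+1)/(2^{\gamma+1}H)$.

\textbf{Each $\lv^j$ has a single-band plan with constant load.}
Divide the locations into rings $2^n\le d(i,j)<2^{n+1}$, for $0\le n\le h+1$. Ring $n$ contains only locations with $\delta_i=2^l$ and $l\le n$. For each such $l$ it contains at most $4\cdot2^{n-l}$ of them, each with traffic at most $2^{-(n-l)\gamma}$. Since $\gamma>2$, each ring has total traffic at most $8$.

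For $0\le t\le h-1$, choose an AP $k_t$ at distance $2^t$ from $j$. Such an AP exists on the longer side of $j$. Give it power $2^{t\gamma/2}$, and silence all other APs. Serve each location of ring $n$ from the AP received most strongly among the $k_t$ with $|t-n|\le2$.

There are between one and five such APs. Each is within distance $6\cdot2^n$ of the location, so it is received with power at least $12^{-\gamma}2^{-n\gamma/2}\ge N_0$. An AP $k_t$ with $|t-n|\ge3$ is at distance at least $2^{\max\{t,n\}-1}$. Together, these remaining APs contribute at most
\[
2^\gamma\,2^{-n\gamma/2}\sum_{|t-n|\ge3}2^{-|t-n|\gamma/2}\le2^\gamma\,2^{-n\gamma/2}.
\]
The serving AP therefore has share at least $1/(6+24^\gamma)$. Each AP serves at most five rings, so $\rho^*_{\mathsf P}(\lv^j)\le40(6+24^\gamma)$. It follows that $\PoB_{\mathsf P}=\Omega(\log m)$.

\section{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}

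Place $m=n^2$ APs on $\{1,\dots,n\}^2$, with unit power limits and $N_0=1$. Give each AP its own location, at offset $(1/2,1/2)$. Then \eqref{eq:cover} holds. For $R\ge1$, the gains from one AP to all locations within distance $R$ sum to $O(R^{2-\gamma})$. The same is true with APs and locations exchanged.

Let $u=n^{\gamma-2}\le1$. When all APs use full power, each location has share $\Omega(u)$ from its own AP. Thus traffic $u$ at every location has $\rho^*_{\mathsf S}=O(1)$. Unit traffic at a single location also has $\rho^*_{\mathsf S}=O(1)$, by silencing all other APs.

Consider a plan with worst-case ratio $r$, and put $y_{jbi}=\pi_{jbi}/(\beta_bC_{ji}(P^b))$. These two kinds of demand give $\sum_iy_{jbi}=O(r/u)$ and $y_{jbi}=O(r)$. Separating the locations at distance $R=u^{-1/2}$ from $j$, we obtain
\[
\sum_iy_{jbi}G_{ji}=O\big(rR^{2-\gamma}+ru^{-1}R^{-\gamma}\big)=O\big(r\,u^{\gamma/2-1}\big).
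\]
All distances are at most $2n$. In every sub-band that is not silent, \eqref{eq:share} therefore gives
\[
C_{ji}(P^b)\le2H(2n)^\gamma\,G_{ji}\,\frac{P_j^b}{P^b(\Jc)}.
\]
Since $n^\gamma=mu$, we conclude that
\[
m=\sum_{j,b,i}\beta_b\,y_{jbi}\,C_{ji}(P^b)
=O\big(r\,n^\gamma u^{\gamma/2-1}\big)=O\big(r\,m\,u^{\gamma/2}\big).
\]
Hence $r=\Omega(u^{-\gamma/2})=\Omega(m^{\gamma(2-\gamma)/4})$.

\begin{thebibliography}{99}

\bibitem{source}
L.~E. Chatzieleftheriou, A.~Destounis, G.~Paschos, and I.~Koutsopoulos, ``Blind optimal user association in small-cell networks,'' in \emph{Proc. IEEE INFOCOM}, 2021, arXiv:2101.06495.

\bibitem{kim}
H.~Kim, G.~de~Veciana, X.~Yang, and M.~Venkatachalam, ``Distributed $\alpha$-optimal user association and cell load balancing in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~20, no.~1, 2012.

\bibitem{robust}
N.~Liakopoulos, G.~Paschos, and T.~Spyropoulos, ``Robust user association for ultra dense networks,'' in \emph{Proc. IEEE INFOCOM}, 2018.

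\bibitem{vaze}
A.~Thangaraj and R.~Vaze, ``Online algorithms for basestation allocation,'' arXiv:1308.1212, 2013.

\bibitem{zhuang1}
B.~Zhuang, D.~Guo, and M.~L. Honig, ``Traffic-driven spectrum allocation in heterogeneous networks,'' arXiv:1408.6011, 2014.

\bibitem{zhuang2}
B.~Zhuang, D.~Guo, E.~Wei, and M.~L. Honig, ``Scalable spectrum allocation and user association in networks with many small cells,'' arXiv:1701.03247, 2017.

\bibitem{zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{racke}
H.~R\"acke, ``Optimal hierarchical decompositions for congestion minimization in networks,'' in \emph{Proc. ACM STOC}, 2008.

\bibitem{alnajjar}
Y.~Al-Najjar, W.~Ben-Ameur, and J.~Leguay, ``Approximability of robust network design: The directed case,'' in \emph{Proc. STACS}, 2022.

\bibitem{azar}
Y.~Azar, E.~Cohen, A.~Fiat, H.~Kaplan, and H.~R\"acke, ``Optimal oblivious routing in polynomial time,'' in \emph{Proc. ACM STOC}, 2003.

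\bibitem{janssen}
J.~Janssen, D.~Krizanc, L.~Narayanan, and S.~Shende, ``Distributed online frequency assignment in cellular networks,'' \emph{J. Algorithms}, vol.~36, no.~2, 2000.

\bibitem{feng}
K.~Feng, F.~Baccelli, and C.~Rosenberg, ``Performance guarantees of cellular networks with hardcore regulation and scheduling,'' arXiv:2602.01802, 2026.

\bibitem{halldorsson}
M.~M. Halld\'orsson and T.~Tonoyan, ``Wireless aggregation at nearly constant rate,'' in \emph{Proc. IEEE ICDCS}, 2018, arXiv:1712.03053.

\bibitem{haenggi}
X.~Zhang and M.~Haenggi, ``Random power control in Poisson networks,'' \emph{IEEE Trans. Commun.}, vol.~60, no.~9, 2012.

\bibitem{vk}
A.~L. Vol'berg and S.~V. Konyagin, ``On measures with the doubling condition,'' \emph{Math. USSR-Izv.}, vol.~30, pp.~629--638, 1988.

\bibitem{ls}
J.~Luukkainen and E.~Saksman, ``Every complete doubling metric space carries a doubling measure,'' \emph{Proc. Amer. Math. Soc.}, vol.~126, pp.~531--534, 1998.

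\bibitem{anr}
Y.~Azar, J.~Naor, and R.~Rom, ``The competitiveness of on-line assignments,'' \emph{J. Algorithms}, vol.~18, no.~2, 1995.

\bibitem{fanghanel}
A.~Fangh\"anel, T.~Kesselheim, H.~R\"acke, and B.~V\"ocking, ``Oblivious interference scheduling,'' in \emph{Proc. ACM PODC}, 2009.

\end{thebibliography}

\end{document}
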